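\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bI}{{\boldsymbol I}}
\newcommand{\bP}{{\boldsymbol P}}
\newcommand{\bW}{{\boldsymbol W}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\br}{{\boldsymbol r}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\bd}{{\boldsymbol d}}
\newcommand{\bzero}{{\boldsymbol 0}}
\newcommand{\bbeta}{{\boldsymbol\beta}}
\newcommand{\beps}{{\boldsymbol\epsilon}}
\newcommand{\bPhi}{{\boldsymbol\Phi}}
\newcommand{\bSigma}{{\boldsymbol\Sigma}}
\newcommand{\bGamma}{{\boldsymbol\Gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\title{Coordinatewise and Model Free Posterior Contraction in Sketched High Dimensional Regression With Gaussian Scale Mixture Priors}
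\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guhaniyogi and Scheffler fit a regression with $p$ features and a shrinkage prior to a Gaussian sketch with $m$ rows. For data from an $s$-sparse Gaussian linear model, they show that the posterior contracts in $L_2$ at the rate $\sqrt{s\log(p)/m}$. We strengthen this theorem for the same sketch and the same posterior. Under their assumptions, every coordinate of $\bX'\bX(\bbeta-\bbeta^*)/n$ contracts at the optimal rate $\sqrt{\log(p)/m}$, which does not involve $s$. This gives rates in every $L_q$ norm, with the earlier theorem as the case $q=2$. For designs that are well conditioned in $L_\infty$, the bound on the individual coefficients improves by a factor $\sqrt s$ with no increase in $m$. We then remove the model. For priors with polynomial tails, such as the horseshoe, posterior draws solve the full data normal equations to accuracy $\sqrt{\log(p)/m}$ for every standardized data set, without any sparsity or eigenvalue condition. Under sufficiently strong shrinkage they also satisfy, for arbitrary data, an oracle inequality with leading constant one and remainder of order $s\log(p)/m$. The coordinatewise results rest on an exact independence property of the Gaussian sketch that holds whatever the prior.
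\end{abstract}

\section{Introduction}
Many current data sets have both a large number $n$ of records and a large number $p$ of features. A standard model for the response vector $\by$ and the $n\times p$ feature matrix $\bX$ is
\begin{align}\label{model}
\by=\bX\bbeta+\beps,\qquad \beps\sim N(\bzero,\sigma^2\bI_n).
\end{align}
Bayesian analyses of (\ref{model}) often use a global-local scale mixture of Gaussians \citep{polson},
\begin{align}\label{gsm}
\beta_j\mid\lambda_j,\tau,\sigma\sim N(0,\sigma^2\tau^2\lambda_j^2),\qquad \lambda_j\sim g_1,\quad\tau\sim g_2,\quad\sigma\sim f.
\end{align}
The horseshoe \citep{carvalho} and the generalized double Pareto prior \citep{armagan} are examples. An iteration of the Gibbs sampler of \citet{bhattacharya} takes $O(n^2p+n^3)$ operations, which is too many when $n$ is large.

\citet{gs21,gs25} therefore run the sampler on $m\ll n$ random Gaussian combinations of the records. Theorem 3.1 of \citet{gs21} states that the resulting posterior contracts in $L_2$ at the rate $\sqrt{s\log(p)/m}$. It assumes that (\ref{model}) holds with known variance and an $s$-sparse coefficient $\bbeta^*$, that $s\log p=o(m)$, and that the sparse eigenvalues of the design are bounded below. Apart from replacing $\log p$ by $\log(p/s)$, this rate cannot be lowered in the worst case by any method that sees only the sketch \citep[Theorem 1 and Example 2]{pilanci}. Two questions remain, however. The theorem allows a single coefficient to carry the whole error, so how accurate are the individual coefficients? And since the analyst may never see the original records, what does the posterior do when they follow no sparse model?

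This article answers both questions without altering the procedure. Theorem~\ref{main} shows that, under the same assumptions, $\|\bX'\bX(\bbeta-\bbeta^*)/n\|_\infty$ is of order $\sqrt{\log(p)/m}$ under the posterior, and gives rates in all $L_q$ norms. Theorem~\ref{lower} is a matching lower bound for the coordinatewise rate. The main tool is Theorem~\ref{pivot}, a finite sample inequality for arbitrary data and an arbitrary continuous prior on the coefficients. From it we obtain Theorem~\ref{poly}, which gives the coordinatewise rate for polynomial tailed priors once $m$ exceeds a multiple of $\log p$, with no model, sparsity or eigenvalue condition. Theorem~\ref{oracle} is the model free counterpart of the $L_2$ rate. Finally, Theorem~\ref{bvm} gives the coverage of marginal credible intervals.

Several other works study sketched posteriors. \citet{geppert} approximate the full posterior under Gaussian priors with more than $p$ rows. \citet{gbb} treat varying coefficient models, and \citet{halverson} prove Hellinger contraction in sketched reduced rank regression. Among results for point estimates, \citet{psw} give $L_\infty$ guarantees for sketched least squares, again with more than $p$ rows. For orthogonal designs, the guarantee of Theorem~\ref{poly} has the form known for CountSketch \citep{charikar}. \citet{mai} show that an $s$-sparse fit within a factor $1+\varepsilon$ of the best one requires of order $s\log(p/s)/\varepsilon^2$ rows. For the identity design, $\varepsilon^2$ can be replaced by $\varepsilon$ if the output may be denser \citep{pw}. Theorem~\ref{oracle} shows that posterior draws achieve the dependence $1/\varepsilon$ for general designs.

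Outside sketching, the closest Bayesian result we know is the $L_\infty$ rate of \citet{csv} for spike and slab priors. It requires $s$ to be at most of the order of the inverse mutual coherence of the design. A matrix with $m\le p/2$ rows has coherence at least of order $m^{-1/2}$, so on a sketch that condition needs $m\gtrsim s^2$. The selection and normality results of \citet{song}, whose prior conditions we use, require all nonzero coefficients to be large. For the lasso with Gaussian designs, the $s^2$ barrier was overcome by \citet{jm} and \citet{bz}, using convexity. Like them, we isolate one Gaussian direction of the design. Projecting out one column to separate a coordinate from the rest of the posterior appears in \citet{yang} and \citet{clrt}, who use specially constructed priors. Our argument uses the fact that, for a Gaussian sketch, the part removed by this projection is exactly independent of the part that remains. The comparison with a midpoint in the proof of Theorem~\ref{oracle} is borrowed from the star estimator of \citet{audibert}. Oracle inequalities with leading constant one are known for such aggregation methods and for tempered posterior means \citep{rt}. Ours concerns draws from the ordinary posterior.

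Section~\ref{sec2} defines the sketched posterior and the decomposition on which the analysis rests. Section~\ref{sec3} states the results and Section~\ref{sec4} concludes. All proofs are in the Appendix.

\section{The Posterior From a Sketched Response Vector and Feature Matrix}\label{sec2}
Let $\bPhi$ be an $m\times n$ matrix of independent $N(0,1/n)$ entries, drawn independently of the data. As in \citet{gs21}, the regression model is fitted to $(\bPhi\by,\bPhi\bX)$ with independent errors. For a prior probability distribution $\pi$ on $\bbeta$, $\sigma$ and any hyperparameters, the sketched posterior is
\begin{align}\label{post}
d\Pi_m\propto L\,d\pi,\qquad L(\bbeta,\sigma)=\sigma^{-m}\exp\left\{-\frac{\|\bPhi(\by-\bX\bbeta)\|_2^2}{2\sigma^2}\right\}.
\end{align}
We assume that $\int L\,d\pi<\infty$ almost surely. This is automatic if $\sigma$ is bounded below or $\sigma^2$ has an inverse gamma prior.

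Write $\ip{\bv}{\bw}_n=\bv'\bw/n$, with norm $\|\cdot\|_n$. For a fixed $\bw$ we have $\bPhi\bw\sim N(\bzero,\|\bw\|_n^2\bI_m)$. Averaging over $\bPhi$ therefore gives
\begin{align}\label{mean}
E\,L(\bbeta,\sigma)=\rho^{-m},\qquad\text{where }\rho^2=\sigma^2+\|\by-\bX\bbeta\|_n^2 .
\end{align}

Fix a nonzero column $\bX_j$ and let $\bP_j$ be the orthogonal projection onto it. Let $\omega$ collect all parameters other than $\beta_j$, and put
\begin{align*}
t_j=\frac{\ip{\bX_j}{\by-\bX\bbeta}_n}{\|\bX_j\|_n},\qquad
\bar\beta_j=\beta_j+\frac{t_j}{\|\bX_j\|_n},\qquad
\br_j=(\bI-\bP_j)(\by-\bX\bbeta),
\end{align*}
and $\rho_j^2=\sigma^2+\|\br_j\|_n^2\le\rho^2$. Thus $t_j$ is the error in the $j$th normal equation of the \emph{full} data, and $\bar\beta_j$ is the value of $\beta_j$ that would solve that equation. The quantities $\bar\beta_j$, $\br_j$ and $\rho_j$ are functions of $\omega$ and do not involve $\beta_j$ or $\bPhi$. With $\bg=\bPhi\bX_j/\|\bX_j\|_n$ and $G=\|\bg\|_2$,
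\beg{}in{align}\label{split}
\|\bPhi(\by-\bX\bbeta)\|_2^2=\{Gt_j+\zeta(\omega)\}^2+Q(\omega),
\end{align}
where $\zeta(\omega)=\bg'\bPhi\br_j/G$ and $Q(\omega)=\|(\bI-\bg\bg'/G^2)\bPhi\br_j\|_2^2$.

The whole process $\zeta$ is independent of the whole process $Q$ (Lemma~\ref{indep}). Under a flat prior on $\beta_j$, the marginal posterior of $\omega$ would depend on the sketch through $Q$ only. Hence $\zeta$, evaluated at a posterior draw, would still be $N(0,\|\br_j\|_n^2)$, however much the other coefficients overfit. A shrinkage prior is not flat, but it varies only by powers of $p$, and Gaussian tails absorb such factors.

\section{Contraction Properties of the Sketched Posterior}\label{sec3}
\subsection{Notations}
Unless stated otherwise, $\bX$ and $\by$ are fixed and $E$ is the expectation over $\bPhi$. In asymptotic statements the data, the prior, $p$, $m$ and $s$ may depend on $n$. A statement holds \emph{with high posterior probability} if the set $\mathcal C_n$ on which it fails satisfies $E\,\Pi_m(\mathcal C_n)\to0$. The letter $C$ denotes a constant that depends only on the constants in the assumptions and may change from line to line.

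Let $\bSigma=\bX'\bX/n$. For $\xi\subset\{1,\dots,p\}$, let $\bP_\xi$ be the projection onto the span of the columns $\bX_\xi$. The smallest eigenvalue of a matrix is $e_{min}(\cdot)$, and its largest absolute row sum is $\|\cdot\|_\infty$. The vector $\bbeta^*$ has support $\xi^*$ with $|\xi^*|\le s$, where $s\ge1$. We \emph{define} $\beps=\by-\bX\bbeta^*$ and set
\begin{align*}
\delta_n=\sqrt{\log(p)/m},\qquad\theta_n=\sqrt s\,\delta_n,\qquad a_n=\theta_n/p,\qquad k(\bbeta)=\#\{j:|\beta_j|>a_n\}.
\end{align*}

\subsection{Assumptions and the Main Result}
In this subsection the $\beta_j$ are independent a priori with a common density $h_n$, and are independent of $\sigma$. Let $M_n$ be positive and nondecreasing.
\begin{description}
\item (A) $\|\bX_j\|_n\le1$ for all $j$.
\item (B) $s\log p=o(m)$ and $\log m=O(\log p)$.
\item (C) $\|\beps\|_n$ is bounded away from $0$ and $\infty$, and $-\log\pi(|\sigma-\|\beps\|_n|\le\theta_n)=O(s\log p)$.
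\item (D) $e_{min}(\bX_\xi'\bX_\xi/n)\ge\eta>0$ whenever $\xi\supset\xi^*$ and $|\xi|\le\bar s$, where $s=o(\bar s)$.
\item (E) $\|\bbeta^*\|_\infty\le M_n/2$.
\item (F) $\int_{|x|>a_n}h_n(x)\,dx\le p^{-1-u}$ for a constant $u>0$.
\item (G) $-\log\inf_{|x|\le M_n}h_n(x)=O(\log p)$.
\item (H) $\|\bP_\xi\beps\|_n^2\le\gamma_n|\xi|\delta_n^2$ for all $\xi$, where $\gamma_n\to0$. Also $\pi(\sigma\ge\sigma_0)=1$ for a constant $\sigma_0>0$.
\end{description}

These conditions cover the setting of \citet{gs21}. Conditions (D)--(G) are theirs, and (A) weakens their bound on the entries of $\bX$. The second part of (B) holds in their regime $m\ll\min(n,p)$. Conditions (C) and (H) replace their assumptions that $\beps\sim N(\bzero,\bI_n)$, $\sigma=1$ and $m=o(n)$.

To check the last claim, let more generally $\beps\sim N(\bzero,\bGamma)$, where $\bGamma$ has unit diagonal and largest eigenvalue $\Lambda=o(n/m)$. Then $\|\beps\|_n^2$ has mean $1$ and variance at most $2\Lambda/n=o(1/m)$, which gives (C) with $\sigma=1$. By Gaussian concentration, $\|\bP_\xi\beps\|_2^2>16\Lambda|\xi|\log p$ has probability at most $p^{-3|\xi|}$. A union bound gives (H) with $\gamma_n=16\Lambda m/n$. Both conditions thus hold with probability tending to one, and the conclusions below remain valid when $E$ also averages over $\by$. An unknown $\sigma$ is allowed as well, provided its prior density is bounded below near $\|\beps\|_n$.

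To pass from $\bSigma(\bbeta-\bbeta^*)$ to the coefficients themselves we use
\begin{align*}
\kappa_n=\sup\left\{\frac{\|\bd\|_\infty}{\|\bSigma\bd\|_\infty}:\ \bd\ne\bzero,\ \|\bd\|_1\le\bar s\|\bd\|_\infty\right\}\ \ge1,
\end{align*}
a variant of the reciprocal cone invertibility factor of \citet{yz}.

\begin{theorem}\label{main}
Under (A)--(H), with high posterior probability, $k(\bbeta)\le Cs$ and
\begin{align}
\|\bSigma(\bbeta-\bbeta^*)\|_\infty&\le C\sqrt{\log(p)/m},\label{m1}\\
\|\bbeta-\bbeta^*\|_q&\le Cs^{1/q}\sqrt{\log(p)/m}&&\text{for }1\le q\le2,\label{m2}\\
\|\bbeta-\bbeta^*\|_q&\le C\kappa_n^{1-2/q}s^{1/q}\sqrt{\log(p)/m}&&\text{for }2<q\le\infty.\label{m3}
\end{align}
\end{theorem}

Theorem 3.1 of \citet{gs21} consists of the bound on $k(\bbeta)$ and the case $q=2$. Our proof does not use it.

The factor $\kappa_n$ concerns the full design only. It is at most $\|\bSigma^{-1}\|_\infty$ when $\bSigma$ is invertible. It is at most $8$ when $\bSigma$ is entrywise within $1/(8\bar s)$ of a matrix $\bSigma_0$ with $\|\bSigma_0^{-1}\|_\infty\le4$, which is possible with $p\gg n$. The identity matrix and the matrix with all correlations equal to $1/2$ are such matrices $\bSigma_0$. When $\kappa_n$ is bounded, the error in each coefficient is of order $\delta_n$, where the earlier theorem gives $\sqrt s\,\delta_n$. Thresholding a posterior draw at $C\kappa_n\delta_n$ selects no null feature and finds every feature with $|\beta_j^*|>2C\kappa_n\delta_n$, whatever the sizes of the others.

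The rate in (\ref{m1}) is optimal already for $s=1$. The next result follows from the usual Fano argument, as in \citet{pilanci}.

\begin{theorem}\label{lower}
Let $\by\sim N(\bX\bbeta^*,\bI_n)$, $m\le n$ and $p\ge8$. Assume (A) and $\|\bX_j-\bX_l\|_n^2\ge2\eta$ for $j\ne l$. For every possibly randomized estimator $\hat\bbeta$ based on $(\bX,\bPhi,\bPhi\by)$, there is a $\bbeta^*$ with one nonzero entry such that $\|\bSigma(\hat\bbeta-\bbeta^*)\|_\infty\ge\eta\delta_n/4$ with probability at least $1/2$. The same holds for the event $\|\hat\bbeta-\bbeta^*\|_\infty\ge\delta_n/4$.
\end{theorem}

\subsection{Results for Arbitrary Data}
We now drop (A)--(H) and the independence of the coefficients. Suppose only that $\beta_j$ has a conditional prior density $h_j(\cdot\mid\omega)$. Put $w_j=\rho_j/(\sqrt m\,\|\bX_j\|_n)$ and, for $x\ge1$,
\begin{align*}
\overline h_j=\int e^{-z^2/8}h_j(\bar\beta_j+w_jz\mid\omega)\,dz,\qquad
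\underline h_j=\operatorname*{ess\,inf}_{|z|\le3\sqrt x}h_j(\bar\beta_j+w_jz\mid\omega).
\end{align*}
The quantity $\ell_j=\log(\overline h_j/\underline h_j)$ measures how far the prior is from flat near $\bar\beta_j$. We take $\ell_j=\infty$ when $\underline h_j=0$.

\begin{theorem}\label{pivot}
For every $\bX$ with $\bX_j\neq\bzero$, every $\by$, every such prior, every $m$ and every $x\ge1$,
\begin{align*}
E\,\Pi_m\left(t_j^2>\frac{8\rho_j^2(x+\ell_j)}{m}\right)\le5e^{-x}+2e^{-m/16}.
\end{align*}
\end{theorem}

We apply this to priors with polynomial tails. Let $h$ be a density such that, for some $c>0$ and $r>1$,
\begin{align}\label{tail}
h(x)\ge c(1+|x|)^{-r}\ \text{ for all }x,\qquad h(x)\le c^{-1}|x|^{-r}\ \text{ for }|x|\ge1.
\end{align}
The horseshoe and generalized double Pareto densities satisfy (\ref{tail}). Given $(\sigma,\mu)$, let the $\beta_j$ be independent with density $h(x/\mu)/\mu$. The pair $(\sigma,\mu)$ may be fixed or random, and (\ref{gsm}) corresponds to $\mu=\sigma\tau$.

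\begin{theorem}\label{poly}
Fix $b\ge1$. Let $\|\bX_j\|_n=1$ for all $j$, let $32\log p\le m\le p^b$, and let the prior of $(\sigma,\mu)$ be supported in $[p^{-b},p^b]^2$. Suppose that $R>0$ satisfies
\begin{enumerate}
\item[(i)] $\|\by-\bX\bbeta^0\|_n\le bR$ for some $\bbeta^0$ with $\|\bbeta^0\|_0\le bm/\log p$ and $\|\bbeta^0\|_\infty\le p^b$;
\item[(ii)] $\pi(R\le\sigma\le2R,\ \mu\le Rp^{-r/(r-1)})\ge e^{-bm}$.
\end{enumerate}
Then there are $C$ and $p_0$, depending only on $h$ and $b$, such that for $p\ge p_0$
\begin{align*}
E\,\Pi_m\left(\frac1n\|\bX'(\by-\bX\bbeta)\|_\infty>CR\sqrt{\frac{\log p}{m}}\right)\le\frac{10}p .
\end{align*}
\end{theorem}

Condition (i) is not a sparsity assumption, since $\bbeta^0=\bzero$ is allowed. As an example, standardize the response so that $\|\by\|_n\le1$. Take the horseshoe with $\tau$ half-Cauchy truncated to $[p^{-3},p^3]$ and $\log\sigma$ uniform on $[-\log p,\log2]$. For $b\ge4$, condition (ii) then holds for all $R\in[1/p,1]$. The theorem applies to \emph{every} data set with $R=1$, and the bound improves automatically when a fit with $m/\log p$ features has a smaller residual. If $\bSigma$ is invertible and $\hat\bbeta$ is the full data least squares estimate, it gives
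\begin{align*}
\|\bbeta-\hat\bbeta\|_\infty\le CR\|\bSigma^{-1}\|_\infty\sqrt{\log(p)/m}.
\end{align*}
For bounded $\|\bSigma^{-1}\|_\infty$, the posterior is thus consistent in $L_\infty$ as soon as $m/\log p\to\infty$, even if all $p$ coefficients are nonzero.

The next theorem removes the model from the $L_2$ theory. It uses neither (D) nor (H), so $\bbeta^*$ is now just a sparse vector to be compared with. Every Gaussian scale mixture has the shape that it requires.

\begin{theorem}\label{oracle}
There is an absolute constant $u_0$ with the following property. Assume (A)--(C) and (E)--(G) with $u\ge u_0$, and let $h_n(x)$ be symmetric and nonincreasing in $|x|$. Then, with high posterior probability,
\begin{align*}
\|\by-\bX\bbeta\|_2^2\le\left(1+C\,\frac{s\log p}{m}\right)\|\by-\bX\bbeta^*\|_2^2 .
\end{align*}
\end{theorem}

Subject to (C) and (E), we may take $\bbeta^*$ to be the best $s$-sparse least squares fit to the full data. A relative error $\varepsilon$ then needs only of order $s\log(p)/\varepsilon$ rows. This is consistent with the lower bound of \citet{mai}, because a posterior draw is not $s$-sparse. If $h$ satisfies (\ref{tail}) and $\log M_n=O(\log p)$, then (F) and (G) hold for any prescribed $u$ when $\mu$ is a sufficiently large fixed negative power of $p$.

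\subsection{Marginal Credible Intervals}
The decomposition (\ref{split}) also gives the limiting shape of a marginal posterior. No lower bound is placed on the other nonzero coefficients, and $s$ may exceed $\sqrt m$.

\begin{theorem}\label{bvm}
Assume (A)--(H) with $\sigma$ fixed at $1$. Let $j$ satisfy $\|\bX_j\|_n=1$,
\begin{align*}
\sqrt m\,\ip{\bX_j}{\beps}_n\to0\qquad\text{and}\qquad s\sqrt{\log p}\,\max_{l\ne j}|\Sigma_{jl}|\to0 .
\end{align*}
Suppose that, for each fixed $T$, $h_n(x)/h_n(\beta_j^*)\to1$ uniformly on $|x-\beta_j^*|\le T\delta_n$. Then there are variables $Z_n$, converging in distribution to $N(0,1)$, such that the total variation distance between the posterior law of $\sqrt m(\beta_j-\beta_j^*)$ and $N(Z_n,1)$ tends to zero in probability. In particular, equal tailed credible intervals for $\beta_j$ have asymptotically nominal coverage.
\end{theorem}

The condition on $\beps$ holds in probability under (\ref{model}) when $m=o(n)$. For a horseshoe prior satisfying (F), the condition on $h_n$ holds when $|\beta_j^*|/\delta_n\to\infty$.

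\section{Conclusion}\label{sec4}
The posterior computed from a Gaussian sketch is accurate in each normal equation separately, at the optimal rate $\sqrt{\log(p)/m}$. This accuracy comes from the randomness of the sketch and the tails of the prior, and needs no model for the data. Sparsity and design conditions are used to convert it into rates for the coefficients.

The results have three limitations. The $L_\infty$ bound for the coefficients carries the design factor $\kappa_n$, and Theorem~\ref{bvm} needs a nearly orthogonal column. The constant $u_0$ has not been optimized. Finally, the exact independence in (\ref{split}) is special to Gaussian sketches, and we do not know whether Theorem~\ref{pivot} has an analogue for sparse or Hadamard sketches.

\section*{Appendix}
We use the bounds $P(|N(0,1)|>z)\le e^{-z^2/2}$, $P(\chi^2_m<m/2)\le e^{-m/16}$ and $P(\chi^2_m>2m)\le e^{-m/8}$. We also use Corollary 5.35 of \citet{vershynin}: the singular values of an $m\times d$ standard Gaussian matrix with $d\le m$ lie within $\sqrt d+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.

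\begin{lemma}\label{indep}
Let $\bW=\bPhi(\bI-\bP_j)$, and let $\mathcal F$ be the $\sigma$-field generated by $\bg$ and $(\bI-\bg\bg'/G^2)\bW$. Then $G^2\sim\chi_m^2$, and $G$ and the function $Q$ are $\mathcal F$-measurable. For every fixed $\bw$ orthogonal to $\bX_j$, the conditional law of $\bg'\bPhi\bw/G$ given $\mathcal F$ is $N(0,\|\bw\|_n^2)$.
\end{lemma}
\begin{proof}
The vector $\bg\sim N(\bzero,\bI_m)$ is independent of $\bW$, and the rows of $\bW$ are independent $N(\bzero,(\bI-\bP_j)/n)$ vectors. Given $\bg$, the arrays $\bg'\bW/G$ and $(\bI-\bg\bg'/G^2)\bW$ are jointly Gaussian and uncorrelated, hence independent. The first has the law of one row of $\bW$. Finally, $\bPhi\bw=\bW\bw$ and $\bPhi\br_j=\bW\br_j$.
\end{proof}

In the next two lemmas and in the proofs of Theorems~\ref{main} and~\ref{oracle}, we divide $\by$, $\bbeta$, $\bbeta^*$, $\sigma$, $a_n$ and $M_n$ by $\|\beps\|_n$. By (C) this changes only constants. We may therefore assume that $\|\beps\|_n=1$ and $p^{-C}\le a_n\le C\theta_n/p$. We take $n$ large, noting that (B) forces $p\to\infty$. Write
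\begin{align*}
\bv=\bX(\bbeta-\bbeta^*),\qquad\alpha=k(\bbeta)\delta_n^2,\qquad K=s\log p=m\theta_n^2,\qquad\ip{\bv}{\bw}_\Phi=(\bPhi\bv)'(\bPhi\bw)/m,
\end{align*}
and $L_0=L(\bbeta^*,1)$. Given $\bbeta$, choose a nonempty $\xi$ that contains $\xi^*\cup\{j:|\beta_j|>a_n\}$ and has $|\xi|\delta_n^2\le\alpha+\theta_n^2$. Then
\begin{align}\label{v12}
\bv=\bv_1+\bv_2,\qquad\bv_1\in\operatorname{span}(\bX_\xi),\qquad\bv_2=\bX_{\xi^c}\bbeta_{\xi^c},\qquad\|\bbeta_{\xi^c}\|_1\le C\theta_n .
\end{align}
Since $e^{m\alpha}=p^{k(\bbeta)}$, condition (F) gives
\begin{align}\label{mgf}
\int e^{um\alpha}\,d\pi\le(1+1/p)^p\le e .
\end{align}

\begin{lemma}\label{embed}
Assume (A) and (B). There are absolute constants $c_0,C_0>0$ and events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ on which the following hold. For all $j$,
\begin{align}\label{single}
\big|\|\beps\|_\Phi^2-1\big|\le12\delta_n,\qquad\|\bX_j\|_\Phi^2\le2,\qquad|\ip{\beps}{\bX_j}_\Phi-\ip{\beps}{\bX_j}_n|\le12\delta_n .
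\end{align}
For all $\bbeta$ with $\alpha\le c_0$,
\begin{align}\label{rip}
\big|\|\bv\|_\Phi^2-\|\bv\|_n^2\big|+2|\ip{\beps}{\bv}_\Phi-\ip{\beps}{\bv}_n|\le\tfrac18\|\bv\|_n^2+C_0\alpha+C\theta_n^2 .
\end{align}
\end{lemma}
\begin{proof}
For each nonempty $\xi$ with $16|\xi|\delta_n^2\le1$, apply the singular value bound to $\bPhi$ on $\operatorname{span}(\bX_\xi,\beps)$, with $d\le|\xi|+1$ and $t^2=6|\xi|\log p$. The normalized singular values then lie within $4|\xi|^{1/2}\delta_n$ of $1$. On this span, therefore,
\begin{align*}
|\ip{\bw_1}{\bw_2}_\Phi-\ip{\bw_1}{\bw_2}_n|\le12|\xi|^{1/2}\delta_n\|\bw_1\|_n\|\bw_2\|_n .
\end{align*}
Let $\mathcal E_n$ be the event that this holds for all such $\xi$. Its complement has probability at most $\sum_{i\ge1}2p^{-2i}\to0$. The case $|\xi|=1$ gives (\ref{single}).

By (\ref{v12}) and (\ref{single}), both norms of $\bv_2$ are at most $C\theta_n$, and its two inner products with $\beps$ differ by at most $C\theta_n^2$. Put $\varepsilon=12(\alpha+\theta_n^2)^{1/2}$, which is at most $1/64$ for $\alpha\le c_0=10^{-6}$ and large $n$. The left side of (\ref{rip}) is at most
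\begin{align*}
\varepsilon\|\bv_1\|_n^2+(2\varepsilon+C\theta_n)\|\bv_1\|_n+C\theta_n^2\le\tfrac1{16}\|\bv_1\|_n^2+64\varepsilon^2+C\theta_n^2 .
\end{align*}
It remains to use $\|\bv_1\|_n^2\le2\|\bv\|_n^2+C\theta_n^2$.
\end{proof}

\begin{lemma}\label{denom}
Assume (A)--(C) and (E)--(G), and suppose that either (H) holds or $h_n$ is symmetric. Then on $\mathcal E_n$
\begin{align}\label{D}
\int L\,d\pi\ge e^{-CK}L_0 .
\end{align}
Moreover, with high posterior probability,
\begin{align}\label{two}
\|\beps-\bv\|_\Phi^2\le\|\beps\|_\Phi^2\,e^{-2u\alpha+C\theta_n^2}\qquad\text{and}\qquad\rho\le e^{2-u\alpha}.
\end{align}
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the product set on which $|\beta_j|\le a_n$ for $j\notin\xi^*$, $|\beta_j-\beta_j^*|\le\delta_n^2$ for $j\in\xi^*$, and $|\sigma-1|\le C\theta_n$. By (B), (C) and (E)--(G),
\begin{align*}
\pi(\mathcal B)\ge(1-1/p)^p(\delta_n^2p^{-C})^se^{-CK}\ge e^{-CK}.
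\end{align*}
On $\mathcal B$ we have $\|\bbeta-\bbeta^*\|_1\le C\theta_n$, so $\|\bv\|_\Phi^2\le C\theta_n^2$.

The average of $\ip{\beps}{\bv}_\Phi$ under $\pi(\cdot\mid\mathcal B)$ is also $O(\theta_n^2)$. Under (H) this is because $|\ip{\beps}{\bX_j}_\Phi|\le C\delta_n$ for all $j$. For symmetric $h_n$ it is because the average of $\bbeta-\bbeta^*$ has $L_1$ norm at most $s\delta_n^2$. Now
\begin{align*}
\frac2m\log\frac L{L_0}=-(\log\sigma^2+\sigma^{-2}-1)-(\|\beps\|_\Phi^2-1)(\sigma^{-2}-1)+\frac{2\ip{\beps}{\bv}_\Phi-\|\bv\|_\Phi^2}{\sigma^2}.
\end{align*}
The first two terms are $O(\theta_n^2)$ on $\mathcal B$. So is the average of the third, since $\sigma$ and $\bbeta$ are independent. Jensen's inequality gives (\ref{D}).

Maximizing over $\sigma$ shows that $L\le(e\|\beps-\bv\|_\Phi^2)^{-m/2}$. By (\ref{single}), $L_0\ge e^{-CK}(e\|\beps\|_\Phi^2)^{-m/2}$. Hence (\ref{mgf}) and (\ref{D}) give, on $\mathcal E_n$,
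\begin{align*}
\int e^{um\alpha}\left(\|\beps-\bv\|_\Phi/\|\beps\|_\Phi\right)^m d\Pi_m\le e^{CK}.
\end{align*}
Also $L_0\ge e^{-m}$ on $\mathcal E_n$, so (\ref{mean}), (\ref{mgf}) and (\ref{D}) give
\begin{align*}
E\left[1_{\mathcal E_n}\int e^{um\alpha}\rho^m\,d\Pi_m\right]\le e^{m+CK}.
\end{align*}
Since $K\to\infty$ and $K=o(m)$, Markov's inequality yields both parts of (\ref{two}).
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{pivot}}
\begin{proof}
The quantities $t_j$, $\rho_j$ and $\ell_j$ are unchanged when $\bX_j$ is multiplied and $\beta_j$ divided by the same positive number. We may thus take $\|\bX_j\|_n=1$, so that $\beta_j=\bar\beta_j-t_j$. By (\ref{split}), the unnormalized posterior of $(\omega,t_j)$ is
\begin{align}\label{unnorm}
\sigma^{-m}e^{-Q/(2\sigma^2)}\,e^{-(Gt+\zeta)^2/(2\sigma^2)}\,h_j(\bar\beta_j-t\mid\omega)\,dt\,\pi(d\omega).
\end{align}
Let $D$ be its total mass, and let $N$ be its mass on the set $mt^2>8\rho_j^2(x+\ell_j)$. Define the $\mathcal F$-measurable measure
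\begin{align*}
\nu(d\omega)=m^{-1/2}\sigma^{1-m}e^{-Q/(2\sigma^2)}\,\underline h_j\,\pi(d\omega),
\end{align*}
with total mass $|\nu|$. We condition on $\mathcal F$ and assume $m/2\le G^2\le2m$, which fails with probability at most $2e^{-m/16}$. Suppose first that $0<|\nu|<\infty$.

\emph{The denominator.} Call $\omega$ regular if $|\zeta(\omega)|\le\sqrt{2x}\,\|\br_j\|_n$. For regular $\omega$, every $t$ with $|Gt+\zeta|\le\sigma$ satisfies
\begin{align*}
|t|\le(\sqrt{2x}\,\|\br_j\|_n+\sigma)/G\le\sqrt{2(2x+1)}\,w_j\le3\sqrt x\,w_j .
\end{align*}
These $t$ form an interval of length $2\sigma/G$. Integrating (\ref{unnorm}) over it gives
\begin{align*}
D\ge\sqrt{2/e}\;\nu(\omega\text{ is regular}).
\end{align*}
By Lemma~\ref{indep}, each $\omega$ is irregular with conditional probability at most $e^{-x}$. By Fubini's theorem and Markov's inequality, the regular $\omega$ carry at least half of $|\nu|$ with conditional probability at least $1-2e^{-x}$. In that case $D\ge|\nu|/3$.

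\emph{The numerator.} Lemma~\ref{indep} gives
\begin{align*}
E\left[e^{-(Gt+\zeta)^2/(2\sigma^2)}\mid\mathcal F\right]=\frac{\sigma}{\rho_j}e^{-G^2t^2/(2\rho_j^2)}.
\end{align*}
Substitute $t=-w_jz$ and use $G^2\ge m/2$. The conditional mean of the $t$-integral that defines $N$ is then at most
\begin{align*}
\frac\sigma{\sqrt m}\int_{z^2>8(x+\ell_j)}e^{-z^2/4}h_j(\bar\beta_j+w_jz\mid\omega)\,dz\le\frac\sigma{\sqrt m}e^{-x-\ell_j}\overline h_j=\frac\sigma{\sqrt m}e^{-x}\underline h_j .
\end{align*}
Hence $E[N\mid\mathcal F]\le e^{-x}|\nu|$. Since $N\le D$, we obtain $E[N/D\mid\mathcal F]\le2e^{-x}+3e^{-x}$.

If $|\nu|=0$, the bound on the numerator shows that $N=0$ almost surely. If $|\nu|=\infty$, apply the bound on the denominator to restrictions of $\nu$ with finite, arbitrarily large mass. It shows that $D=\infty$ with conditional probability at least $1-2e^{-x}>0$. As the posterior is proper, this case has probability zero.
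\end{proof}

\noindent\textbf{Proof of Theorem~\ref{main}}
\begin{proof}
\emph{Step 1: localization.} By (H) and (\ref{v12}), every $\bbeta$ satisfies
\begin{align}\label{corr}
|\ip{\beps}{\bv}_n|\le C\{\gamma_n(\alpha+\theta_n^2)\}^{1/2}(\|\bv\|_n+\theta_n).
\end{align}
Suppose that $\mathcal E_n$ and (\ref{two}) hold. Since $\rho\ge\sigma$ is bounded below, the second part of (\ref{two}) gives $\alpha\le C$. It also gives $\|\bv\|_n\le1+e^2$. The first part gives $\|\bv\|_\Phi^2-2\ip{\beps}{\bv}_\Phi\le C\theta_n^2$.

If $\alpha\le c_0$, then (\ref{rip}) and (\ref{corr}) yield $\|\bv\|_n^2\le C(\alpha+\theta_n^2)$. If $\alpha>c_0$, the same bound holds because $\|\bv\|_n$ is bounded. Thus, with high posterior probability, $\bbeta$ lies in the nonrandom set
\begin{align*}
\mathcal S=\{\bbeta:\ \alpha\le C,\ \|\bv\|_n^2\le C(\alpha+\theta_n^2)\}.
\end{align*}

\emph{Step 2: the number of large coefficients.} Fix $\bbeta\in\mathcal S$ and $\sigma$. Write $\bv=c\beps+\bv_\perp$ with $c=\ip{\beps}{\bv}_n$. By (\ref{corr}), $|c|\le C\gamma_n^{1/2}(\alpha+\theta_n^2)\le1/2$. The vector $\bPhi\beps\sim N(\bzero,\bI_m)$ is independent of $\bPhi\bv_\perp$, and its density is $(2\pi)^{-m/2}L_0$. Therefore
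\begin{align*}
E\,\frac L{L_0}=E\int(2\pi\sigma^2)^{-m/2}\exp\left\{-\frac{\|(1-c)\bw-\bPhi\bv_\perp\|_2^2}{2\sigma^2}\right\}d\bw=(1-c)^{-m}.
\end{align*}
Since $\gamma_n\to0$, this is at most $e^{2m|c|}\le e^{um\alpha/2+K}$. By (\ref{mgf}) and (\ref{D}),
\begin{align*}
E\left[1_{\mathcal E_n}\int_{\mathcal S}e^{um\alpha/2}\,d\Pi_m\right]\le e^{CK}.
\end{align*}
So $\alpha\le C\theta_n^2$ with high posterior probability. This means that $k(\bbeta)\le Cs$, and it gives $\|\bv\|_n\le C\theta_n$.

The set $\xi$ in (\ref{v12}) now has $|\xi|\le Cs\le\bar s$, and $\|\bv_1\|_n\le C\theta_n$. By (D), $\|(\bbeta-\bbeta^*)_\xi\|_2\le C\theta_n$. Together with (\ref{v12}) this gives
\begin{align}\label{l12}
\|\bbeta-\bbeta^*\|_2\le C\theta_n,\qquad\|\bbeta-\bbeta^*\|_1\le Cs\delta_n .
\end{align}
Interpolation proves (\ref{m2}).

\emph{Step 3: the coordinates.} Apply Theorem~\ref{pivot} with $x=2\log p$ to every $j$. The total failure probability is at most $5/p+2pe^{-m/16}\to0$.

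We bound $\ell_j$ on the set where the conclusions of Steps 1 and 2 hold. By (D), $\|\bX_j\|_n^2\ge\eta$, and $\rho_j$ is bounded above and below. Thus $w_j$ is of order $m^{-1/2}$. By (H) and (\ref{l12}), $|\bar\beta_j-\beta_j^*|\le C\theta_n$. By (E), the window that defines $\underline h_j$ lies in $[-M_n,M_n]$, and (G) gives $\underline h_j\ge p^{-C}$. Since $h_n$ is a density, $\overline h_j\le1/w_j\le C\sqrt m$. By (B), $\ell_j\le C\log p$.

Consequently $|\ip{\bX_j}{\beps-\bv}_n|\le|t_j|\le C\delta_n$ for all $j$. By (H), $|\ip{\bX_j}{\beps}_n|\le\delta_n$. This proves (\ref{m1}).

\emph{Step 4: the remaining norms.} Put $\bd=\bbeta-\bbeta^*$. If $\|\bd\|_\infty>\delta_n$, then (\ref{l12}) gives $\|\bd\|_1\le Cs\|\bd\|_\infty\le\bar s\|\bd\|_\infty$. In either case, therefore, $\|\bd\|_\infty\le C\kappa_n\delta_n$ by (\ref{m1}). Finally, $\|\bd\|_q\le\|\bd\|_2^{2/q}\|\bd\|_\infty^{1-2/q}$ for $q>2$, which proves (\ref{m3}).
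\end{proof}

\noindent\textbf{Proof of Theorem~\ref{lower}}
\begin{proof}
Let $\bbeta^{(j)}$ have $j$th entry $\delta_n/2$ and all other entries zero. Let $\bP$ be the projection onto the row space of $\bPhi$, so that $E\bP=(m/n)\bI$. The Kullback--Leibler divergence of the law of $(\bPhi,\bPhi\by)$ under $\bbeta^{(j)}$ from its law under $\bzero$ is
\begin{align*}
\delta_n^2\,E\|\bP\bX_j\|_2^2/8\le(\log p)/8 .
\end{align*}
By Fano's inequality, any rule for identifying $j$ has average error probability at least $1-1/8-\log2/\log p\ge1/2$. For $j\ne l$ and $\bd=\bbeta^{(j)}-\bbeta^{(l)}$, we have $\|\bd\|_\infty=\delta_n/2$ and $\|\bSigma\bd\|_\infty\ge\bd'\bSigma\bd/\|\bd\|_1\ge\eta\delta_n/2$. An estimate whose error is less than half the relevant separation identifies $j$, and both claims follow.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{poly}}
\begin{proof}
\emph{Step 1: a bound on $\rho$.} Condition (ii) implies $p^{-b}/2\le R\le p^b$. Let $\mathcal B$ be the set on which $(\sigma,\mu)$ is as in (ii) and $|\beta_j-\beta_j^0|\le R/p$ for all $j$. Given such $(\sigma,\mu)$, (\ref{tail}) shows that a coordinate with $\beta_j^0=0$ violates its constraint with probability at most $C(p\mu/R)^{r-1}\le C/p$. Any other coordinate meets its constraint with probability at least $p^{-C}$. By (i) and (ii), $\pi(\mathcal B)\ge e^{-Cm}$.

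On $\mathcal B$ we have $\|\by-\bX\bbeta\|_n\le(b+1)R$. So each point of $\mathcal B$ satisfies $L\ge(2R)^{-m}e^{-(b+1)^2m}$ with probability at least $1-e^{-m/8}$. With probability at least $1-2e^{-m/8}$ this holds on half of the prior mass of $\mathcal B$, and then $\int L\,d\pi\ge(C_1R)^{-m}$ for a constant $C_1$. By (\ref{mean}), $E\int_{\rho>eC_1R}L\,d\pi\le(eC_1R)^{-m}$. Hence
\begin{align}\label{rho}
E\,\Pi_m(\rho>eC_1R)\le3e^{-m/8}.
\end{align}

\emph{Step 2: a bound on $\ell_j$.} Take $x=2\log p$, and put $B=\bar\beta_j/\mu$ and $d=w_j/\mu$. By (\ref{tail}),
\begin{align*}
\mu\underline h_j\ge c(1+|B|)^{-r}(1+3\sqrt x\,d)^{-r}.
\end{align*}
Also $(1+|t|)^rh(t)\le C\{1+h(t)\}$ for all $t$, and $1+|B|\le(1+|B+zd|)(1+|z|d)$. Therefore
\begin{align*}
(1+|B|)^r\mu\overline h_j\le C\int e^{-z^2/8}(1+|z|d)^r\{1+h(B+zd)\}\,dz\le C(1+d)^r(1+1/d).
\end{align*}
When $\rho\le eC_1R$ we have $p^{-3b}\le d\le Cp^{2b}$. Thus $\ell_j\le C\log p$, whatever the value of $\bar\beta_j$.

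Now combine (\ref{rho}) with Theorem~\ref{pivot} for all $j$. The bound $\max_j|t_j|\le CR\delta_n$ fails with expected posterior probability at most $5/p+2pe^{-m/16}+3e^{-m/8}\le10/p$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{oracle}}
\begin{proof}
\emph{Step 1: a move towards $\bbeta^*$.} Define a Markov kernel $\mathcal K(\bbeta,d\tilde\bbeta)$ that moves the coordinates independently, as follows.
\begin{itemize}
\item Let $j\notin\xi^*$. If $|\beta_j|>a_n$, set $\tilde\beta_j=\beta_j/2$. Otherwise set $\tilde\beta_j=\beta_j$ with probability $3/4$ and $\tilde\beta_j=-\beta_j$ with probability $1/4$.
\item Let $j\in\xi^*$. Set $\tilde\beta_j=(\beta_j+\beta_j^*)/2+U_j1\{|\beta_j|\le M_n\}$, with $U_j$ uniform on $[-a_n,a_n]$.
\end{itemize}
Then $\tilde\bbeta$ has mean $(\bbeta+\bbeta^*)/2$, and each coordinate has variance at most $a_n^2$.

Consider the image under $\mathcal K$ of the product measure $p^{-k(\bbeta)}\pi(d\bbeta)$. For $j\notin\xi^*$, symmetry and monotonicity bound its $j$th factor by
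\begin{align*}
h_n(x)+(2/p)h_n(2x)\le(1+2/p)h_n(x).
\end{align*}
For $j\in\xi^*$, (E) gives $|\tilde\beta_j|\le|\beta_j|$ when $|\beta_j|>M_n$, and $|\tilde\beta_j|\le M_n$ otherwise. By (G), the $j$th factor is then at most
\begin{align*}
2h_n(x)+(2a_n)^{-1}1\{|x|\le M_n\}\le p^Ch_n(x).
\end{align*}
The image measure is thus at most $e^{CK}\pi$, and so
\begin{align*}
\int e^{-m\alpha}\,\frac{\int L(\tilde\bbeta,\sigma)\,\mathcal K(\bbeta,d\tilde\bbeta)}{L(\bbeta,\sigma)}\,d\Pi_m\le e^{CK}.
\end{align*}
On $\mathcal E_n$, the $\mathcal K$-average of $\|\by-\bX\tilde\bbeta\|_\Phi^2$ is at most $\|\beps-\bv/2\|_\Phi^2+2pa_n^2$. By the inequalities of Jensen and Markov, with high posterior probability,
\begin{align*}
\|\beps-\bv\|_\Phi^2-\|\beps-\bv/2\|_\Phi^2-2pa_n^2\le2\sigma^2(\alpha+C\theta_n^2).
\end{align*}
By (\ref{two}) we have $\sigma\le e^2$, so this gives
\begin{align}\label{star}
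\tfrac34\|\bv\|_\Phi^2-\ip{\beps}{\bv}_\Phi\le2e^4\alpha+C\theta_n^2 .
\end{align}

\emph{Step 2: the oracle inequality.} Take $u_0=\max(2/c_0,\ 32e^4+20C_0)$, and suppose that $\mathcal E_n$, (\ref{two}) and (\ref{star}) hold. If $u\alpha\ge2$, then $\|\by-\bX\bbeta\|_n\le\rho\le1=\|\beps\|_n$, and the claim holds.

If $u\alpha<2$, then $\alpha\le c_0$ and $e^{-2u\alpha}\le1-u\alpha/4$. Since $1/2\le\|\beps\|_\Phi^2\le2$, the first part of (\ref{two}) gives
\begin{align*}
\|\bv\|_\Phi^2-2\ip{\beps}{\bv}_\Phi\le-u\alpha/8+C\theta_n^2 .
\end{align*}
Add half of this inequality to (\ref{star}) to obtain
\begin{align*}
\tfrac54\|\bv\|_\Phi^2-2\ip{\beps}{\bv}_\Phi\le(2e^4-u/16)\alpha+C\theta_n^2 .
\end{align*}
Now apply (\ref{rip}), multiplied by $5/4$. Since $5/4-5/32\ge1$,
\begin{align*}
\|\bv\|_n^2-2\ip{\beps}{\bv}_n\le(2e^4+5C_0/4-u/16)\alpha+C\theta_n^2\le C\theta_n^2 .
\end{align*}
The left side equals $\|\by-\bX\bbeta\|_n^2-\|\by-\bX\bbeta^*\|_n^2$.
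\end{proof}

\noindent\textbf{Proof of Theorem~\ref{bvm}}
\begin{proof}
Here $\omega=\bbeta_{-j}$. Let $\Omega$ be the nonrandom set on which $\|\bbeta_{-j}-\bbeta_{-j}^*\|_1\le Cs\delta_n$ and $\|(\bI-\bP_j)\bv\|_n\le C\theta_n$. By Theorem~\ref{main} and its proof, the set $\mathcal T=\{\omega\in\Omega,\ |t_j|\le C\delta_n\}$ has high posterior probability. Uniformly on $\Omega$,
\begin{align}\label{center}
\bar\beta_j-\beta_j^*=\ip{\bX_j}{\beps}_n-\sum_{l\ne j}\Sigma_{jl}(\beta_l-\beta_l^*)=o(m^{-1/2}).
\end{align}
Hence $h_n(\beta_j)=\{1+o(1)\}h_n(\beta_j^*)$ uniformly on $\mathcal T$.

Let $\nu$ be the probability measure proportional to $1_\Omega e^{-Q/2}\pi(d\omega)$. Let $\Pi^\flat$ be the law under which $\omega\sim\nu$ and $Gt_j\mid\omega\sim N(-\zeta(\omega),1)$. By (\ref{unnorm}), the density ratio of $\Pi_m(\cdot\mid\mathcal T)$ to $\Pi^\flat(\cdot\mid\mathcal T)$ tends to one uniformly.

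Put $Z_n=\zeta(\bbeta^*_{-j})$. It is centered normal with variance $\|(\bI-\bP_j)\beps\|_n^2$, which tends to $1$ by (C) and (H). Since $\nu$ is $\mathcal F$-measurable, Lemma~\ref{indep} gives
\begin{align}\label{zeta}
E\int|\zeta(\omega)-Z_n|\,\nu(d\omega)\le C\theta_n\to0 .
\end{align}
As $G\delta_n\to\infty$ in probability, it follows that $\Pi^\flat(\mathcal T)\to1$ in probability. So the total variation distance between $\Pi_m$ and $\Pi^\flat$ tends to zero in probability.

Under $\Pi^\flat$ and given $\omega$, the variable $G(\beta_j-\beta_j^*)$ is normal with mean $\zeta(\omega)+G(\bar\beta_j-\beta_j^*)$ and variance one. The result follows from (\ref{center}), (\ref{zeta}) and $G/\sqrt m\to1$ in probability.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Armagan et al.(2013)]{armagan} Armagan, A., Dunson, D.~B., and Lee, J. (2013). Generalized double Pareto shrinkage. \emph{Statistica Sinica}, \textbf{23}, 119--143.

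\bibitem[Audibert(2007)]{audibert} Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. \emph{Advances in Neural Information Processing Systems}, \textbf{20}.

\bibitem[Bellec and Zhang(2022)]{bz} Bellec, P.~C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. \emph{Bernoulli}, \textbf{28}, 713--743.

\bibitem[Bhattacharya et al.(2016)]{bhattacharya} Bhattacharya, A., Chakraborty, A., and Mallick, B.~K. (2016). Fast sampling with Gaussian scale mixture priors in high-dimensional regression. \emph{Biometrika}, \textbf{103}, 985--991.

\bibitem[Carvalho et al.(2010)]{carvalho} Carvalho, C.~M., Polson, N.~G., and Scott, J.~G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika}, \textbf{97}, 465--480.

\bibitem[Castillo et al.(2015)]{csv} Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Annals of Statistics}, \textbf{43}, 1986--2018.

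\bibitem[Castillo et al.(2024)]{clrt} Castillo, I., L'Huillier, A., Ray, K., and Travis, L. (2024). A variational Bayes approach to inference for low-dimensional parameters in high-dimensional linear regression. arXiv:2406.12659.

\bibitem[Charikar et al.(2004)]{charikar} Charikar, M., Chen, K., and Farach-Colton, M. (2004). Finding frequent items in data streams. \emph{Theoretical Computer Science}, \textbf{312}, 3--15.

\bibitem[Geppert et al.(2017)]{geppert} Geppert, L.~N., Ickstadt, K., Munteanu, A., Quedenfeld, J., and Sohler, C. (2017). Random projections for Bayesian regression. \emph{Statistics and Computing}, \textbf{27}, 79--101.

\bibitem[Guhaniyogi et al.(2025)]{gbb} Guhaniyogi, R., Baracaldo, L., and Banerjee, S. (2025). Bayesian data sketching for varying coefficient regression models. \emph{Journal of Machine Learning Research}, \textbf{26}(98), 1--29.

\bibitem[Guhaniyogi and Scheffler(2021)]{gs21} Guhaniyogi, R. and Scheffler, A. (2021). Sketching in Bayesian high dimensional regression with big data using Gaussian scale mixture priors. arXiv:2105.04795.

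\bibitem[Guhaniyogi and Scheffler(2025)]{gs25} Guhaniyogi, R. and Scheffler, A.~W. (2025). Sketching in high-dimensional regression with big data using Gaussian scale mixture priors. \emph{Journal of Machine Learning Research}, \textbf{26}(271), 1--28.

\bibitem[Halverson et al.(2026)]{halverson} Halverson, B., Guha, S., Bernard, J., and Guhaniyogi, R. (2026). A Bayesian vertical federated learning framework for multivariate reduced-rank high-dimensional regression. arXiv:2609.22654.

\bibitem[Javanmard and Montanari(2018)]{jm} Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. \emph{Annals of Statistics}, \textbf{46}, 2593--2622.

\bibitem[Mai et al.(2023)]{mai} Mai, T., Munteanu, A., Musco, C., Rao, A.~B., Schwiegelshohn, C., and Woodruff, D.~P. (2023). Optimal sketching bounds for sparse linear regression. arXiv:2304.02261.

\bibitem[Pilanci and Wainwright(2014)]{pilanci} Pilanci, M. and Wainwright, M.~J. (2014). Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. arXiv:1411.0347.

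\bibitem[Polson and Scott(2010)]{polson} Polson, N.~G. and Scott, J.~G. (2010). Shrink globally, act locally: Sparse Bayesian regularization and prediction. \emph{Bayesian Statistics}, \textbf{9}, 501--538.

\bibitem[Price and Woodruff(2011)]{pw} Price, E. and Woodruff, D.~P. (2011). $(1+\epsilon)$-approximate sparse recovery. In \emph{IEEE Symposium on Foundations of Computer Science}.

\bibitem[Price et al.(2017)]{psw} Price, E., Song, Z., and Woodruff, D.~P. (2017). Fast regression with an $\ell_\infty$ guarantee. In \emph{International Colloquium on Automata, Languages, and Programming}.

\bibitem[Rigollet and Tsybakov(2011)]{rt} Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. \emph{Annals of Statistics}, \textbf{39}, 731--771.

\bibitem[Song and Liang(2017)]{song} Song, Q. and Liang, F. (2017). Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964.

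\bibitem[Vershynin(2010)]{vershynin} Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

\bibitem[Yang(2019)]{yang} Yang, D. (2019). Posterior asymptotic normality for an individual coordinate in high-dimensional linear regression. \emph{Electronic Journal of Statistics}, \textbf{13}, 3082--3094.

\bibitem[Ye and Zhang(2010)]{yz} Ye, F. and Zhang, C.-H. (2010). Rate minimaxity of the lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. \emph{Journal of Machine Learning Research}, \textbf{11}, 3519--3540.
\end{thebibliography}
\end{document}
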